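# Minimax Regret of Risk-Averse Learning with Non-Stationary Distributions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who wants to avoid large losses in a drifting environment must estimate a tail risk while tracking its minimizer. We study how much repeated sampling helps with this task. In each of $T$ rounds the learner plays one point of a convex set in $\mathbb R^d$ and observes $n$ random costs there. The objective is the Conditional Value at Risk (CVaR) at level $\alpha$, and the noise distribution has total Wasserstein variation at most $V_D$. For every fixed $d$, we give an algorithm whose dynamic regret is, with high probability,
$$\tilde{\mathcal O}\Big(\alpha^{-2/3}n^{-1/3}T^{2/3}V_D^{1/3}+T^{\frac{d-1}{3d+1}}(V_D/\alpha)^{\frac{2d+2}{3d+1}}\Big).$$
For every $d\ne2$ we prove that this bound, capped at $T$, is minimax optimal up to logarithms, jointly in $T$, $n$, $\alpha$ and $V_D\ge\alpha$. The second term cannot be removed by sampling, and its exponent comes from the metric entropy of convex bodies. For strongly convex costs we obtain a smaller bound, which is optimal for $d=1$ and $d=3$.

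## 1 Introduction

Online convex optimization models repeated decisions whose costs are seen only after the decisions are made. When the environment drifts, a learner is judged by its dynamic regret, the total excess cost over the best action of each round. This regret is controlled by a budget on the drift [2]. In applications such as pricing and finance, rare large losses matter more than the average, and CVaR [3] is a standard objective.

Wang et al. [1] combined these features. They measure drift by a Wasserstein budget $V_D$, and they estimate CVaR by evaluating the cost several times at the point played. With $n$ evaluations per round, their main theorem gives regret
$$\tilde{\mathcal O}\big(Tn^{-1/4}+T^{4/5}V_D^{1/5}\big).$$
Here we have rewritten their sampling parameter $a\in(0,1]$ through $n\asymp(T/V_D)^{4a/(4+a)}$. Under strong convexity the second term becomes $T^{3/4}V_D^{1/4}$. Both bounds stop improving once $n$ is large. We ask whether this saturation is inherent in the problem and, if so, at what level it occurs.

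### 1.1 Our Contributions

Put $v=V_D/(\alpha T)$ and $\sigma^2=1/(n\alpha)$. All our bounds have the form
$$\Psi_\theta=T\big((\sigma^2v)^{1/3}+v^{\theta}\big),\tag{1}$$
so a larger exponent $\theta$ means a smaller regret. Table 1 lists the exponents. A single entry means that the upper and lower bounds match up to logarithms. An interval gives the exponent we achieve and the exponent that cannot be exceeded.

**Table 1. The exponent $\theta$ in the order of regret**

| Dimension | Convex | Strongly convex |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $[6/7,\,1]$ | $[10/11,\,1]$ |
| $d=3$ | $4/5$ | $6/7$ |
| $d\ge4$ | $\frac{2d+2}{3d+1}$ | $\big[\max\{\frac45,\frac{2d+6}{3d+5}\},\ \frac{4d}{5d-1}\big]$ |

For example, let $d=3$ and $n=T^b$, with $\alpha$ and $V_D$ constant. The bound of [1] is $T^{\max\{1-b/4,\,4/5\}}$, while the minimax regret is $T^{\max\{(2-b)/3,\,1/5\}}$ up to logarithms.

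The second term of (1) has a geometric cause. The objective may be nearly flat around its minimizer and then rise steeply at an unknown boundary. Approaching this boundary slowly wastes time, and approaching it quickly risks an expensive overshoot. Our algorithm learns the boundary across rounds at every resolution, and it takes short steps only near the predicted positions. Our lower bound moves the minimizer along a space-filling curve on a sphere, so that it keeps reaching unexplored parts of the boundary at little cost in variation.

### 1.2 Related Works

The model of [1] has been extended to varying risk levels [4] and delayed feedback [5]. The zeroth-order bound of [4] again saturates at order $T^{4/5}$, and its first-order bound saturates at order $T^{2/3}$.

For risk-neutral convex bandits with noise of constant size and function variation $V$, the optimal regret is $T^{2/3}V^{1/3}$ up to logarithms [2, 6, 7]. Cardoso and Xu [8] treat CVaR by adding its threshold as a decision variable. Combining their device with the algorithm of Liu et al. [7] gives expected regret $\tilde{\mathcal O}(T^{2/3}V_D^{1/3})$ for fixed $\alpha$. We regard this as the benchmark to beat. Our bound is polynomially smaller whenever $n$ and $T/V_D$ grow polynomially, and it has the optimal dependence on $\alpha$.

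For finitely many arms, a split into a variance term and a noise-free term is known [9, 10]. There the noise-free term is of order $\sqrt{TV}$. We know of no earlier occurrence of the dimension-dependent exponents in Table 1.

We borrow several tools:

- The stopping rule is a variant of Page's cumulative-sum test [11], and the vertex exchange is that of barycentric spanners [12].
- The boundary forecasters use weighted majority [13] with fixed share [14]. Medians over nets at several scales appear in contextual search [15].
- Bernstein bounds for the threshold formula of CVaR are used in [16].
- The lower bounds use the block construction of [2] and Dudley's disjoint spherical caps [17]. The trade-off between small steps and overshoot is familiar from posted pricing [18].

### 1.3 Outlines

Section 2 states the model. Section 3 contains the algorithm, the upper bounds and the lower bounds. Section 4 concludes, and Section 5 proves the lemmas.

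**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $u_+=\max\{u,0\}$. The letter $c$ denotes positive constants that may change from line to line. They depend only on $d$ and, in Section 3.2 and Lemma 2, on the modulus of strong convexity. The symbols $\mathcal O$ and $\asymp$ hide such constants, and $\tilde{\mathcal O}$ also hides powers of $\ln(T/\gamma)$, where $\gamma$ is the failure probability.

## 2 Problem formulation

Let $\mathcal X\subseteq\mathbb B\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\Xi$ be a metric space, and let $J:\mathcal X\times\Xi\to[0,1]$ be an unknown cost. The unknown distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\Xi$ are fixed in advance.

### 2.1 CVaR

For $\alpha\in(0,1]$ we use the formula of [3]:
$$C_t(x)=\min_{z\in[0,1]}G_t(x,z),\qquad G_t(x,z)=z+\frac1\alpha\,\mathbb E_{\xi\sim\mathcal D_t}\big(J(x,\xi)-z\big)_+ .$$
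We call $z$ a *threshold*. Note that $G_t(x,1)=1$, and that raising $z$ by $\epsilon$ raises $G_t$ by at most $\epsilon$.

### 2.2 Non-stationary distribution

The distance $W_1(\mathcal D,\mathcal D')$ is the supremum of $\mathbb E_{\mathcal D}\,g-\mathbb E_{\mathcal D'}\,g$ over $1$-Lipschitz functions $g$.

**Assumption 1.** $\sum_{t=2}^TW_1(\mathcal D_{t-1},\mathcal D_t)\le V_D$, and the budget $V_D$ is known.

### 2.3 Problem statement

**Assumption 2.** The cost $J(x,\xi)$ is convex in $x$, and it is $1$-Lipschitz in each of $x$ and $\xi$.

After rescaling $x$, $J$ and the metric of $\Xi$, this is the setting of [1]. Lipschitz continuity in $\xi$ is not listed among the assumptions of [1], but it is the hypothesis of their Lemma 6, on which their theorems rest.

In round $t$ the learner plays $x_t\in\mathcal X$ and observes $J(x_t,\xi_t^i)$ for $i=1,\dots,n$, where the $\xi_t^i\sim\mathcal D_t$ are independent. Its dynamic regret is
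$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{x\in\mathcal X}C_t(x)\Big).$$

We write $V=V_D/\alpha$, so that $v=V/T$. We assume $T\ge16$ and $1\le V\le T$. For the upper bounds, a smaller budget can be replaced by $V=1$.

Under Assumptions 1 and 2, $G_t$ is jointly convex, and $C_t$ is convex and $1$-Lipschitz with values in $[0,1]$. Since $(J(x,\cdot)-z)_+$ is $1$-Lipschitz,
$$\sum_{t=2}^T\|G_t-G_{t-1}\|_\infty\le V.\tag{2}$$

## 3 Main Result

We first describe the algorithm and then analyze the convex and strongly convex cases. Given $\theta\in(0,1]$ and $\gamma\in(0,1)$, set
$$m=\big\lceil16+(\sigma/v)^{2/3}+v^{\theta-1}\big\rceil,\qquad L=\lceil\log_2T\rceil,\qquad M=4m(L+2)^2,$$
$$\iota=\ln(32T^4/\gamma),\qquad \eta=6\sigma\iota/\sqrt M+2/T,\qquad B=M\eta,$$
$$R=d+2+(16d+17)^d,\qquad K_0=(dL+1)(L+1),\qquad K=8R\lceil K_0+\iota\rceil .$$
The choice of $m$ gives
$$mV+\sigma T/\sqrt m=\mathcal O(\Psi_\theta).\tag{3}$$

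A *slot* consists of $2M$ consecutive rounds, and a *batch* consists of $K+1$ consecutive slots. If $\sigma^2v>1$, or if a batch is longer than $T$, then $\mathrm{DR}(T)\le T=\tilde{\mathcal O}(\Psi_\theta)$ for any algorithm. We exclude these cases, and so $M\ge m\ge\sigma^2$. In the analysis we complete the last batch by repeating $\mathcal D_T$, which gives at most $2T$ rounds.

**Plans and their statistics.** Number the rounds of a slot by $t=1,\dots,2M$. A *plan* from $x$ to $y$ is a sequence $x_t=(1-s_t)x+s_ty$, where $s_t\in[0,1]$ is nondecreasing and $s_t=1$ for $t>M$. For a level $\ell\ge0$, the *excess* of the plan is
$$E_k(\ell)=\min_{z,z'\in[0,1]}\ \max_{I\subseteq\{1,\dots,k\}}\ \sum_{t\in I}\Big(G_t\big(x_t,(1-s_t)z+s_tz'\big)-\ell\Big),$$
where $I$ ranges over intervals, including the empty one. Using one affine path of thresholds for the whole plan keeps the biases of single-round CVaR estimates from adding up.

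Let $Z=\{0,1/T,\dots,1\}$ and
$$\hat G_t(z)=z+\frac1{n\alpha}\sum_{i=1}^n\big(J(x_t,\xi_t^i)-z\big)_+ .$$
The empirical excess $\hat E_k(\ell)$ is defined like $E_k(\ell)$, with $\hat G_t$ in place of $G_t(x_t,\cdot)$ and with $z,z'\in Z$. Put $\hat C_t=\min_{z\in Z}\hat G_t(z)$. The *reading* of $y$ in a completed plan is $\min_{z\in Z}M^{-1}\sum_{t>M}\hat G_t(z)$. A *probe* of $y$ is the plan with $s_t\equiv1$.

**Targets.** The algorithm keeps a simplex $S\subseteq\mathcal X$ with vertices $u_0,\dots,u_d$. Let $\beta(y)\in\mathbb R^{d+1}$ be the barycentric coordinates of $y$. A *target* is a point $y\in\mathcal X$ whose barycentric coordinates are multiples of $1/(2d+2)$ and satisfy $\|\beta(y)\|_\infty\le4$. There are at most $(16d+17)^d$ targets. A target is *far* if $\|\beta(y)\|_\infty\ge2$.

**Lemma 1.** For every $x^*\in\mathcal X$ there is a target $y=(1-\tau)u+\tau x^*$, with $u\in S$ and $0<\tau\le1/2$, such that $y$ is far or $\tau=1/2$.

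**Forecasters.** For $f:\mathcal X\to\mathbb R$ with minimum $f^*$, let $\mathcal L(f,w)=\{x\in\mathcal X:f(x)\le f^*+w\}$. The *scales* are $p\in\{1,1/2,\dots,2^{-L}\}$, and we put $\delta_p=mp/32$.

**Lemma 2.** For each scale $p$ there is a finite family $\mathcal A_p$ of closed subsets of $\mathcal X$ such that every convex $1$-Lipschitz $f$ admits $A\in\mathcal A_p$ with
$$\mathcal L(f,p+2\delta_p)\subseteq A\subseteq\mathcal L(f,p+4\delta_p),$$
and $\ln|\mathcal A_p|\le c(\delta_p^{-(d-1)/2}+L)$. If only $\mu$-strongly convex $f$ must be covered, one can achieve $\ln|\mathcal A_p|\le c(\delta_p^{-(d-1)/4}+L)$.

Forecaster $p$ keeps a probability vector on $\mathcal A_p$. This vector is initially uniform and is never reset. For a ray from $x$ in a unit direction $e$, let
$$r_A=\max\{r\ge0:x+re\in A\}\in[0,2],$$
with $r_A=0$ if the set is empty. The forecast $\hat r_p$ is a weighted median of the numbers $r_A$, $A\in\mathcal A_p$.

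**Walks.** A *walk* from $x$ to $y\ne x$ is the following plan. Take the ray from $x$ through $y$, and call $0$ and the $L+1$ forecasts the *centers*. The *marks* are $\|y-x\|$ together with all numbers in $[0,\|y-x\|]$ of the form
$$r_0\quad\text{or}\quad r_0\pm T^{-1}(1+1/m)^i,\qquad r_0\text{ a center},\quad 0\le i\le m(L+1).$$
There are at most $M$ marks. The walk visits the points at these distances from $x$ in increasing order, one per round, and then stays at $y$. If $y=x$, it uses $s_t\equiv1$.

The largest offset from each center is at least $2$. Hence any consecutive marks $r<r+h$ satisfy
$$h>1/T\quad\Longrightarrow\quad|r-r_0|\ge mh\ \text{ for every center }r_0.\tag{4}$$

Suppose a walk is stopped in round $k\ge2$. Write $r=\|x_{k-1}-x\|$, $h=\|x_k-x_{k-1}\|$ and $\hat\Delta=\hat C_k-\hat C_{k-1}$. If $h>1/T$ and $\hat\Delta\ge2^{-L}$, we perform an *update* at the scale $p$ with $p\le\hat\Delta<2p$:

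1. Halve the weight of every $A\in\mathcal A_p$ with $r_A\notin[r,r+mh/2]$, and renormalize.
2. Replace each weight $w$ by $(1-1/T)w+1/(T|\mathcal A_p|)$.

---

**Algorithm 1: Risk-averse learning with boundary forecasts**

Fix a simplex $S_0\subseteq\mathcal X$ of maximal volume and an initial *anchor* $x\in\mathcal X$. In each batch do the following.

1. Probe $x$, and call its reading $\ell_0$. Set $\bar\ell=\ell_0$, $\lambda=\eta$ and $S=(1-1/T)x+S_0/T$.
2. In each of the next $K$ slots, set $\ell=\bar\ell+\lambda$. Choose uniformly at random among the probes of $x,u_0,\dots,u_d$ and the walks from $x$ to the targets.
   - *Probe.* If $\hat E_{2M}(\ell)>B$, raise an *alarm* and double $\lambda$.
   - *Walk.* Stop in the first round $k$ with $\hat E_k(\ell)>5B$. Then perform an update if its conditions hold, and play $x$ for the rest of the slot. If the walk is never stopped, *accept* its target $y$.
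   - If an accepted target $y$ is far, *swap*: replace a vertex $u_j$ with $|\beta_j(y)|\ge2$ by $y$, and set $\bar\ell=\ell$ and $\lambda=\eta$.
3. Among $x$, with reading $\ell_0$, and the accepted targets, take a point of smallest reading as the next anchor.

---

For the analysis, the statistics of a stopped walk are defined as if its plan had been completed with the same noise. Up to the stopping round they agree with the observed statistics.

**Lemma 3.** With probability at least $1-\gamma/2$, in every slot, $|\hat E_k(\ell)-E_k(\ell)|\le B$ and $|\hat C_t-C_t(x_t)|\le B$ for all $k$, $t$ and $\ell\ge0$. On the same event, every reading is within $\eta$ of $\min_{z\in[0,1]}M^{-1}\sum_{t>M}G_t(y,z)$.

Fix a batch. Let $f$ be the CVaR function of its first round, with minimizer $x^*$ and minimum $f^*$. Let $\nu$ be the variation in (2) between this round and the first round of the next batch. Define
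$$\Gamma=f(x)-f^*,\qquad\omega=12(dL+2)(\eta+\nu),\qquad\Lambda=\Gamma+\omega,$$
where $x$ is the anchor. Note that $\Lambda\ge\omega\ge72(\eta+\nu)$. The next lemma shows that the gap of the anchor contracts, although the learner does not know $\nu$.

**Lemma 4.** With probability at least $1-\gamma$, the conclusions of Lemma 3 hold and every batch has the following properties.

1. At all times $\ell\le f^*+\Lambda$, and $f\le f^*+2\Lambda$ at the anchor and at the vertices.
2. The gap of the next batch is at most $\Gamma/2+\omega$.

For a walk stopped in round $k\ge2$, call $\Delta=f(x_k)-f(x_{k-1})$ its *overshoot*. Let $Q$ be the sum of $M\Lambda$ over all slots.

**Lemma 5.** On the event of Lemma 4, every walk stopped in a round $k\ge2$ satisfies
$$\sum_{t<k}\big(f(x_t)-f^*\big)\le3M\Lambda,\qquad f(x_{k-1})-f^*\le M\Lambda,\qquad|\Delta-\hat\Delta|\le M\Lambda/2.\tag{5}$$
Moreover,
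$$Q=\tilde{\mathcal O}(\Psi_\theta)\qquad\text{and}\qquad \mathrm{DR}(T)\le cQ+\sum_{\text{updates}}\Delta .\tag{6}$$

Lemmas 1–5 are proved in the Appendix.

### 3.1 Convex case

**Theorem 1.** Let Assumptions 1 and 2 hold, and select $\theta=\frac{2d+2}{3d+1}$. For every $n\ge1$ and $\alpha\in(0,1]$, with probability at least $1-\gamma$, Algorithm 1 satisfies
$$\mathrm{DR}(T)=\tilde{\mathcal O}(\Psi_\theta)=\tilde{\mathcal O}\Big(\alpha^{-2/3}n^{-1/3}T^{2/3}V_D^{1/3}+T^{\frac{d-1}{3d+1}}(V_D/\alpha)^{\frac{2d+2}{3d+1}}\Big).$$

*Proof.* We work on the event of Lemma 4. Let $N_p$ be the number of updates at scale $p$. By (5), each of them has $\Delta\le2p+M\Lambda/2$. Hence (6) gives
$$\mathrm{DR}(T)\le cQ+2\sum_ppN_p.\tag{7}$$
Call an update *regular* if $p\ge M\Lambda$, and let $N_p'$ count the other updates at scale $p$. A slot contains at most one update, so $\sum_ppN_p'\le Q$.

Fix $p$. By (2), the batches can be split greedily into at most $1+V/\delta_p$ consecutive groups, such that within a group every $f$ is within $\delta_p$ of the group's first function in the sup norm. Apply Lemma 2 to that first function. The resulting set $A$ satisfies, for every $f$ in the group,
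$$\mathcal L(f,p)\subseteq A\subseteq\mathcal L(f,p+6\delta_p)\subseteq\mathcal L(f,mp/4).\tag{8}$$
The last inclusion uses $m\ge16$.

We claim that a regular update in this group never halves the weight of $A$. By (5), such an update has $x_{k-1}\in\mathcal L(f,p)$ and $\Delta\ge p/2$. The first fact gives $r_A\ge r$. If $r_A>r+h$, then convexity along the ray and (8) give
$$f^*+\frac{mp}4\ \ge\ f(x+r_Ae)\ \ge\ f(x_{k-1})+\frac{r_A-r}{h}\,\Delta\ \ge\ f^*+\frac{(r_A-r)p}{2h}.$$
Thus $r_A\le r+mh/2$ in all cases, which proves the claim.

By (4), the median $\hat r_p$ lies outside $[r,r+mh/2]$. So every update halves at least half of the total weight, and the total before renormalization is at most $3/4$. A regular update therefore multiplies the weight of $A$ by at least $\frac43(1-1/T)\ge\frac54$. Any other update multiplies it by at least $\frac12(1-1/T)\ge(\frac45)^4$. This weight always lies in $[1/(T|\mathcal A_p|),1]$. Summing over the groups yields
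$$N_p\le5N_p'+(1+V/\delta_p)\log_{5/4}(T|\mathcal A_p|).$$
Multiplying by $p$, we obtain
$$pN_p\le5pN'_p+c\,(p+V/m)\ln(T|\mathcal A_p|).\tag{9}$$

Let $p_0=m^{-1-4/(d-1)}$ if $d\ge2$, and $p_0=0$ if $d=1$. For $p>p_0$, the last term of (9) is $\mathcal O(mVL)$:

- If $mp\ge1$, Lemma 2 bounds the logarithm by $cL$, and $p+V/m\le2V$.
- If $mp<1$, it bounds the logarithm by $c(m^2+L)$, and $p+V/m\le2V/m$.

There are at most $T/m$ slots, so the scales $p\le p_0$ contribute at most $p_0T/m$ to $\sum_ppN_p$. Therefore
$$\sum_ppN_p\le5Q+\mathcal O(mVL^2)+p_0T/m.\tag{10}$$
For $d\ge2$ we have $m\ge v^{-(d-1)/(3d+1)}$, and so $p_0T/m=Tm^{-(2d+2)/(d-1)}\le Tv^\theta$. Combining (3), (6), (7) and (10) proves the theorem. ∎

**Remark 1.** The bound decreases like $n^{-1/3}$ until $n\alpha$ reaches $v^{-(3d+5)/(3d+1)}$. At the sample size $n\asymp(T/V_D)^{4/5}$, where the bound of [1] saturates, Theorem 1 gives $\tilde{\mathcal O}(T^{2/5}V_D^{3/5})$ for fixed $\alpha$, in place of $\tilde{\mathcal O}(T^{4/5}V_D^{1/5})$.

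### 3.2 Strongly convex case

**Assumption 3.** For a known $\mu>0$, the function $J(x,\xi)-\frac\mu2\|x\|^2$ is convex in $x$ for every $\xi$.

Then $C_t$ is $\mu$-strongly convex [1, Lemma 7]. In every batch we therefore have $f(y)\ge f^*+\frac\mu2\|y-x^*\|^2$ for all $y\in\mathcal X$.

**Theorem 2.** Let Assumptions 1–3 hold. Select $\theta=\max\{\frac45,\frac{2d+6}{3d+5}\}$, and use the smaller families of Lemma 2. With probability at least $1-\gamma$, Algorithm 1 satisfies $\mathrm{DR}(T)=\tilde{\mathcal O}(\Psi_\theta)$.

*Proof.* Suppose first that $\theta=\frac{2d+6}{3d+5}$. With the smaller families, the derivation of (10) applies with $p_0=m^{-1-8/(d-1)}$, and with $p_0=0$ if $d=1$. For $d\ge2$ we then have $p_0T/m=Tm^{-(2d+6)/(d-1)}\le Tv^\theta$. The result follows as in Theorem 1.

Suppose next that $\theta=4/5$, and consider any update. Applying (4) to the center $0$ shows that $r\ge mh$, and that consecutive marks in $[0,r]$ are at most $r/m$ apart. So each of $[0,r/4]$ and $[3r/4,r]$ contains at least $m/4$ marks, all visited before round $k$. For one of these two intervals, all the corresponding points are at distance at least $r/4$ from $x^*$. By (5),
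$$3M\Lambda\ge\frac m4\cdot\frac\mu2\Big(\frac r4\Big)^2\ge\frac{\mu m^3h^2}{128}.$$
Lipschitz continuity and the arithmetic–geometric mean inequality give
$$\Delta\le h\le M\Lambda+\frac{96}{\mu m^3}.$$
There are at most $T/m$ updates, so (6) yields $\mathrm{DR}(T)\le cQ+96T/(\mu m^4)$. Since $m\ge v^{-1/5}$, this is $\tilde{\mathcal O}(\Psi_{4/5})$. ∎

**Remark 2.** Strong convexity makes sublevel sets cheaper to learn and makes walks shorter. Both effects reduce only the second term of (1). Theorem 3 shows that the first term cannot be improved.

### 3.3 Lower bounds

**Theorem 3.** Let $\mathcal X=\mathbb B$. For every $T$, $n$, $\alpha$ and $V_D$ as in Section 2, and every randomized algorithm, each of the following bounds holds on some instance that satisfies Assumptions 1 and 2 and has $\Xi\subset\mathbb R^2$.

1. For every $d\ge1$: $\ \mathbb E\,\mathrm{DR}(T)\ge cT\min\{1,(\sigma^2v)^{1/3}+v\}$.
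2. For every $d\ge3$: $\ \mathbb E\,\mathrm{DR}(T)\ge cTv^{(2d+2)/(3d+1)}$.
3. For every $d\ge3$: $\ \mathbb E\,\mathrm{DR}(T)\ge cTv^{4d/(5d-1)}$.

The instances in parts 1 and 3 also satisfy Assumption 3 with $\mu=1/16$.

The proof uses the following lemma, which turns a sequence of convex functions into a CVaR instance. Let $\zeta$ have density $8\sin^2(4\pi u)$ on $[1/4,1/2]$.

**Lemma 6.** Let $f_1,\dots,f_T:\mathbb B\to[0,1/2]$ be convex and $1$-Lipschitz, with $\sum_t\|f_t-f_{t-1}\|_\infty\le V$. There is an instance satisfying Assumptions 1 and 2, with $\Xi\subset\mathbb R^2$, for which $C_t=f_t+\mathbb E\zeta$. Each observation equals $f_t(x_t)+\zeta$ with probability $\alpha$, and $\|x_t\|^2/8$ otherwise. If all $f_t$ are $\frac1{16}$-strongly convex, then so is the cost.

*Proof of Theorem 3.* It suffices to prove each bound on average over a random instance. The symbols $m$, $h$ and $\rho$ are local to this proof.

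**Part 1.** Let $m=\lceil\min\{(\sigma/v)^{2/3},1/v\}\rceil$ and $\rho^2=c_0mv$, where $c_0\le1/2$ is a small constant. Then $\rho\le1$. For a unit vector $e$, define
$$f_\pm(x)=\tfrac18\max\big\{\|x\mp\rho e\|^2,\ \|x\pm\rho e\|^2-4\rho^2\big\}.$$
These functions map $\mathbb B$ into $[0,1/2]$, are $1$-Lipschitz and $\frac14$-strongly convex, and have minimum $0$. They satisfy $|f_+-f_-|\le\rho^2/2$ and $f_++f_-\ge\rho^2/4$. In each block of $m$ rounds, use one of them according to an independent fair sign. The variation is at most $T\rho^2/(2m)\le V$, so Lemma 6 applies.

The square root of the density of $\zeta$ is Lipschitz on $\mathbb R$ and has compact support. Hence, at any action, the two laws of one observation have Hellinger affinity at least $1-c\alpha\rho^4$. Each decision is preceded by at most $n(m-1)$ observations from its block. Integrating these out successively shows that the two laws of the decision have affinity at least
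$$1-c\,n(m-1)\alpha\rho^4\ge1-4cc_0^2 .$$
Here we used $(m-1)m^2\le4(m-1)^3\le4\sigma^2/v^2$. For small $c_0$, the total variation distance between these laws is at most $1/2$. Each round then has expected regret at least $\rho^2/16$. Since $mv\ge\max\{v,\min\{1,(\sigma^2v)^{1/3}\}\}$, part 1 follows.

**Parts 2 and 3.** Let $m\ge4$ be an integer to be chosen later, and put $\kappa=m^{-2}$.

*Step 1: sites on the sphere.* Let $q$ be the least integer with $N:=2^{q(d-1)}\ge m^2$. The discrete Hilbert curve [19] is an enumeration $a_1,\dots,a_N$ of $\{0,\dots,2^q-1\}^{d-1}$ with two properties. Consecutive points are adjacent, and every aligned run of $2^{s(d-1)}$ indices fills a cube of side $2^s$. Two indices that differ by at most $2^{s(d-1)}$ lie in the same run or in consecutive runs. Therefore
$$\|a_i-a_j\|_\infty\le4|i-j|^{1/(d-1)}\le4|i-j|^{1/2}.$$
The second inequality is where $d\ge3$ is needed.

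Put $\varsigma=2^{-q}/(2\sqrt{d-1})$ and $h=\varsigma^2/32\asymp m^{-4/(d-1)}$. The *sites* are the unit vectors $e_i=\big(\varsigma a_i,\sqrt{1-\varsigma^2\|a_i\|^2}\big)$. Since $\|\varsigma a_i\|\le1/2$, we have $\varsigma\|a_i-a_j\|\le\|e_i-e_j\|\le2\varsigma\|a_i-a_j\|$. Thus, for $i\neq j$ and $c_1=1024(d-1)$,
$$16h\le1-\langle e_i,e_j\rangle\le c_1h|i-j|.\tag{11}$$

*Step 2: the functions.* Divide time into blocks of $N$ phases, each phase lasting $m$ rounds. For each block, draw $r_1,\dots,r_N$ independently and uniformly from $[1-h,1]$. In phase $i$ use $F_i=g_i+W$ on $\mathbb R^d$, where
$$g_i(x)=\kappa\max_j\big\{\|x-2e_j\|^2-4c_1h|i-j|\big\},$$
$$W(x)=\max\Big\{0,\ \|x\|-1,\ \max_j\big(\langle e_j,x\rangle-r_j\big)\Big\}.$$

The function passed to Lemma 6 is $x\mapsto\frac\rho{32}F_i(x/\rho)$, with $\rho=1$ in part 2 and $\rho=\kappa$ in part 3. On $\mathbb B$ it is convex and $1$-Lipschitz, with values in $[0,10/32]$. For $\rho=\kappa$ it is $\frac1{16}$-strongly convex. Until Step 5 we work with $F_i$ and with the rescaled actions $x_t/\rho$.

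We have $\|g_i-g_j\|_\infty\le4c_1\kappa h|i-j|$. Redrawing the $r_j$ changes $W$ by at most $h\le\kappa hN$. So a change of phase costs $\mathcal O(\kappa h)$ in variation, and a change of block costs $\mathcal O(\kappa hN)$. The total variation is at most $cTh/m^3$.

*Step 3: the cost of exploring a site.* By (11), $W(r_ie_i)=0$ and $g_i(r_ie_i)=\kappa(2-r_i)^2$. Also $g_i(x)\ge\kappa(2-\langle e_i,x\rangle)^2$ for all $x$. By convexity of the square, the regret of $x$ in phase $i$ is at least
$$2\kappa(2-r_i)\big(r_i-\langle e_i,x\rangle\big)+W(x).\tag{12}$$

Let $U_i=\{x:\langle e_i,x\rangle>(1-h)\|x\|\}$. Outside $U_i$ we have $\langle e_i,x\rangle-r_i\le(\|x\|-1)_+$, so $r_i$ does not affect $W$ there. If $x\in U_i$, then $x/\|x\|$ is within $\sqrt{2h}$ of $e_i$. By (11), it is then at least $3\sqrt{2h}$ from every other site. So the cones $U_i$ are disjoint, and for $x\in U_i$ and $j\ne i$,
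$$\langle e_j,x\rangle\le(1-9h)\|x\|\le r_j-8h+W(x).\tag{13}$$

*Charge* a round to site $i$ of its block if it belongs to phase $i$ or if its action lies in $U_i$. Every round is charged at most twice. Write $u=\langle e_i,x\rangle$ for the action $x$ of a round charged to $i$. The regret of that round is at least
$$\kappa\min\{h,(r_i-u)_+\}+\tfrac12(u-r_i)_+.\tag{14}$$
In phase $i$, this follows from (12), $W(x)\ge(u-r_i)_+$ and $4\kappa\le1/2$. In any other phase, (12) and (13) give the larger bound $16\kappa h+W(x)/2$.

*Step 4: the regret charged to one site.* Fix a site $i$ of a block in which phase $i$ is completed. Condition on all randomness except this $r_i$, including the learner's randomness and the noise variables. Consider the reference run with $r_i=1$, and let $u^{(1)},\dots,u^{(m)}$ be the values of $u$ in its first $m$ charged rounds.

The actual run receives the same observations as the reference run until a charged round has $u>r_i$. The two runs therefore take the same actions up to and including the first such round. There are two cases.

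- Suppose $\max_lu^{(l)}\le1-h/2$. With probability $1/4$ we have $r_i\ge1-h/4$. By (14), the first $m$ charged rounds then cost at least $m\kappa h/4=h/(4m)$.
- Suppose $\max_lu^{(l)}>1-h/2$. With probability at least $\frac12-m\cdot\frac1{4m}=\frac14$, we have $r_i\le1-h/2$ and $r_i\notin\bigcup_l[u^{(l)}-\frac h{4m},u^{(l)}]$. By (14), the first charged round with $u>r_i$ then costs at least $h/(8m)$.

In both cases the expected regret charged to the site is at least $h/(32m)$. If $m\le T$, summing over the $\lfloor T/m\rfloor$ completed phases and dividing by two gives expected regret at least $Th/(128m^2)$.

*Step 5: choice of $m$.* After rescaling, the expected regret is at least $cTm^{-b}$ and the variation is at most $c'Tm^{-b-1}$, where $m^{-b}\asymp\rho h/m^2$. This means $b=\frac{2d+2}{d-1}$ for $\rho=1$, and $b=\frac{4d}{d-1}$ for $\rho=\kappa$.

Take $m=\lceil c_2v^{-1/(b+1)}\rceil$, with a constant $c_2\ge4$ large enough that the variation is at most $V$. The expected regret is then at least $cTv^{b/(b+1)}$, which gives the two stated exponents. Since $v\ge1/T$, we have $m\le T$ once $T$ exceeds a constant. For smaller $T$, both claims follow from part 1. ∎

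**Remark 3.** Taking $\gamma=1/T$ turns Theorems 1 and 2 into bounds in expectation. Together with Theorem 3 they give Table 1. Where the table shows an interval, the bounds still match whenever the first term of (1) dominates. This includes all $n\alpha\le v^{-7/5}$.

## 4 Conclusions

For convex costs in every fixed dimension $d\ne2$, we determined the minimax dynamic regret of CVaR learning up to logarithms, jointly in the horizon, the variation budget, the risk level and the number of samples. Sampling reduces the regret at rate $n^{-1/3}$ until it reaches the floor $Tv^{(2d+2)/(3d+1)}$.

The exact floor remains open for $d=2$, and for strongly convex costs when $d\ge4$. As in [1], the algorithm needs the budget $V_D$. Our results concern regret only: the forecasters maintain very large families of sets, and the constants grow at least exponentially with $d$. Whether an efficient algorithm attains the same rates is also open.

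## 5 Appendix

*Proof of Lemma 1.* Let $\tau=\min\{1/2,\,3/\|\beta(x^*)\|_\infty\}$. Round each coordinate of $\tau\beta(x^*)$ up to a multiple of $1/(2d+2)$. The rounded coordinates sum to at most $\tau+1/2\le1$. Add the deficit to one coordinate, and call the result $\beta'$.

The vector $\beta'-\tau\beta(x^*)$ is nonnegative and sums to $1-\tau$. So $\beta'$ represents a point $y=(1-\tau)u+\tau x^*\in\mathcal X$ with $u\in S$, and $\|\beta'-\tau\beta(x^*)\|_\infty\le1$. Hence $\|\beta'\|_\infty\le4$. If $\tau<1/2$, then $\|\tau\beta(x^*)\|_\infty=3$, and so $\|\beta'\|_\infty\ge2$. ∎

*Proof of Lemma 2.* We use Bronshtein's theorem [20]: for $d\ge2$, the nonempty compact convex subsets of $\mathbb B$ have a $\delta$-net in the Hausdorff distance whose log-cardinality is at most $c\,\delta^{-(d-1)/2}$. For $d=1$, a grid of endpoints gives a net of log-cardinality $\mathcal O(\ln(2+1/\delta))$.

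Take $\delta=\delta_p\ge1/(4T)$. Let $\mathcal A_p$ consist of the sets $(A'+\delta\mathbb B)\cap\mathcal X$ with $A'$ in the net. Choose $A'$ within $\delta$ of $\mathcal L(f,p+2\delta)$. The corresponding $A$ contains this sublevel set and lies within distance $2\delta$ of it. Lipschitz continuity gives $A\subseteq\mathcal L(f,p+4\delta)$.

Now let $f$ be $\mu$-strongly convex. We may assume $\delta\le2$, since otherwise one set suffices. As $p+2\delta\le4\delta$, the set $\mathcal L(f,p+2\delta)$ lies in a ball of radius $\sqrt{8\delta/\mu}+\delta\le c\sqrt\delta$ around some point of a fixed $\delta$-net of $\mathbb B$. This net has at most $(cT)^d$ points. Applying the covering bound above inside each of these balls, after rescaling, gives the second estimate. ∎

*Proof of Lemma 3.* Condition on the past and on the plan. Fix an interval $I$ and thresholds $z,z'\in Z$. Let $X=\sum_{t\in I}\hat G_t((1-s_t)z+s_tz')$, and let $\bar X$ be its mean.

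Each sample contributes to $X$ an independent term in $[0,\sigma^2]$, because $w+(1-w)/\alpha\le1/\alpha$ for $w\in[0,1]$. So $\operatorname{Var}X\le\sigma^2\bar X$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|X-\bar X|\le\sqrt{2\sigma^2\iota\bar X}+\sigma^2\iota .$$
There are at most $8T^4$ choices of slot, interval and thresholds. All these inequalities therefore hold together with probability at least $1-\gamma/2$.

They imply $\bar X\le2X+4\sigma^2\iota$. If $\min\{X,\bar X\}\le4M$, then $\sigma^2\le M$ gives $\bar X\le12M\iota$, and hence
$$|X-\bar X|\le6\sigma\iota\sqrt M .\tag{15}$$

If $\ell\ge1$, the choice $z=z'=1$ shows that both excesses vanish. If $\ell<1$, the same choice shows that both are at most $2M$. So at a minimizer over $Z^2$ of either excess, the corresponding interval sums $X$ or $\bar X$ are at most $4M$, and (15) applies. Thus the two minima over $Z^2$ differ by at most $6\sigma\iota\sqrt M$.

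Rounding $z$ and $z'$ up to $Z$ raises each sum of the $G_t$ by at most $2M/T$. This proves $|\hat E_k(\ell)-E_k(\ell)|\le B$. The other two claims follow in the same way, with $z=z'$ and with $I$ a single round or the second half of the slot. ∎

*Proof of Lemma 4.* In each of the $K$ random slots, we *designate* one option. If some available probe would have $E_{2M}(\ell)>2B$, designate the first such probe. Otherwise designate the walk to the target that Lemma 1 provides for $x^*$.

The distributions are fixed in advance, so the designated option is determined by the past. It is chosen with conditional probability at least $1/R$. By the binomial Chernoff bound, it is chosen fewer than $K_0$ times in a batch with probability at most $e^{-K/(8R)}\le e^{-\iota}$. Hence, with probability at least $1-\gamma$, the conclusions of Lemma 3 hold and every batch contains at least $K_0$ designated choices. We work on this event.

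*Proof of 1).* The reading of any point $y$ is within $\eta+\nu$ of $f(y)$. An accepted target has $E_{2M}(\ell)\le6B$. Taking $I$ to be the second half of the slot gives
$$f(y)\le\ell+6\eta+\nu.\tag{16}$$
The initial vertices are within $2/T\le\eta$ of the anchor, and $\bar\ell$ never decreases. So at all times, every $w\in\{x,u_0,\dots,u_d\}$ satisfies
$$f(w)\le\bar\ell+6\eta+\nu.\tag{17}$$

An alarm at $w$ implies $E_{2M}(\ell)>0$. This forces $\ell<1$ and $\ell<f(w)+\nu$, since otherwise some constant threshold makes every summand nonpositive. By (17), an alarm can therefore occur only when $\lambda<\min\{1,6\eta+2\nu\}$. It follows that $\lambda\le12\eta+4\nu$ at all times, and that at most $L$ alarms occur without an intervening swap.

A swap at least doubles the volume of $S$, which starts at $T^{-d}\operatorname{vol}(S_0)$ and never exceeds $\operatorname{vol}(S_0)$. So there are at most $dL$ swaps, and fewer than $K_0$ alarms and swaps in total. Moreover,
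$$\ell\le\ell_0+(dL+1)(12\eta+4\nu)\le f^*+\Gamma+\omega .$$
Together with (17), this proves 1).

*Proof of 2).* Let $x'$ be the next anchor. Its gap in the next batch is at most $f(x')-f^*+2\nu$. If $\ell_0<f^*+\nu$, then $f(x')\le\ell_0+\eta+\nu$, and that gap is at most $\eta+4\nu\le\omega$. So assume $\ell_0\ge f^*+\nu$. Then there is a threshold $z^*$ with $G_t(x^*,z^*)\le\ell$ throughout the batch.

We show that a designated walk is never stopped. In its slot, each $w\in\{x,u_0,\dots,u_d\}$ has a threshold $z_w$ for which all interval sums of $G_t(w,z_w)-\ell$ are at most $2B$. The target $y$ is a convex combination of $u_0,\dots,u_d$ and $x^*$. By joint convexity, the same combination of thresholds gives a threshold $z_y$ with the same property.

Write $a_t=G_t(x,z_x)-\ell$ and $b_t=G_t(y,z_y)-\ell$. With the thresholds $(z_x,z_y)$, the sum over an interval $I$ in the excess of the walk is at most
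$$\sum_{t\in I}\big((1-s_t)a_t+s_tb_t\big)=\int_0^1\Big(\sum_{t\in I:\,s_t\le s}a_t+\sum_{t\in I:\,s_t>s}b_t\Big)\,ds\le4B .$$
The last step holds because $s_t$ is monotone, so both inner index sets are intervals. Hence $\hat E_k(\ell)\le5B$ for all $k$, and the target is accepted.

A designated probe raises an alarm, and a designated walk to a far target causes a swap. There are fewer than $K_0$ such events. So some designated walk accepts a target that is not far, and by Lemma 1 this target has the form $y=(u+x^*)/2$ with $u\in S$. By convexity, (17) and 1),
$$f(y)-f^*\le\tfrac12(\Gamma+\omega+6\eta+\nu).$$
Comparing readings gives $f(x')\le f(y)+2(\eta+\nu)$. The next gap is therefore at most $\Gamma/2+\omega/2+5(\eta+\nu)\le\Gamma/2+\omega$. ∎

*Proof of Lemma 5.* A walk that was not stopped in round $k-1$ has $E_{k-1}(\ell)\le6B$. Since $G_t(x_t,\cdot)\ge f(x_t)-\nu$ and $\ell\le f^*+\Lambda$, every interval $I\subseteq\{1,\dots,k-1\}$ satisfies
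$$\sum_{t\in I}\big(f(x_t)-f^*\big)\le6B+|I|(\Lambda+\nu).$$
As $\Lambda\ge72(\eta+\nu)$, this gives the first two bounds of (5). The same argument bounds the sum over a completed walk by $3M\Lambda$. Lemma 3 gives $|\Delta-\hat\Delta|\le2B+2\nu\le M\Lambda/2$.

The regret of a round is at most $f(x_t)-f^*+2\nu$. By Lemma 4, rounds spent at the anchor or at a vertex cost $\mathcal O(\Lambda)$ each. So by (5), a slot costs $\mathcal O(M\Lambda)$ plus its overshoot, if it has one. An overshoot without an update has $h\le1/T$ or $\hat\Delta<1/T$. In either case $\Delta\le1/T+M\Lambda/2\le M\Lambda$. This proves the second claim of (6).

Finally, index the batches by $j$. Since $\Gamma_1\le1$, Lemma 4 gives $\sum_j\Gamma_j\le2+2\sum_j\omega_j$. By (2), $\sum_j\nu_j\le V$. Thus
$$Q\le(K+1)M\Big(2+3\sum_j\omega_j\Big)=\tilde{\mathcal O}(MV+\eta T)=\tilde{\mathcal O}\big(mV+\sigma T/\sqrt m\big),$$
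and (3) finishes the proof. ∎

*Proof of Lemma 6.* Let $\tau_t=\sum_{s=2}^t\|f_s-f_{s-1}\|_\infty$. Define $\phi(\cdot,\tau)$ for $\tau\in[0,V]$ by linear interpolation between the functions $\phi(\cdot,\tau_t)=f_t$, and keep it constant after $\tau_T$. Then $\phi$ is $1$-Lipschitz in $\tau$.

Give $\Xi=([0,V]\times[\frac14,\frac12])\cup\{(-1,0)\}$ the $\ell_1$ metric, and set
$$J(x,(\tau,\zeta))=\phi(x,\tau)+\zeta,\qquad J(x,(-1,0))=\|x\|^2/8 .$$
This cost takes values in $[0,1]$ and satisfies Assumption 2. It is $\frac1{16}$-strongly convex whenever all $f_t$ are.

Let $\mathcal D_t$ give $(\tau_t,\zeta)$ with probability $\alpha$, and $(-1,0)$ otherwise. Using the same coin and the same $\zeta$ for two consecutive rounds shows that $W_1(\mathcal D_{t-1},\mathcal D_t)\le\alpha(\tau_t-\tau_{t-1})$. Thus Assumption 1 holds. Every cost of the first kind exceeds the cost of the second kind, so the costs of the first kind form exactly the upper $\alpha$-tail. Hence $C_t=f_t+\mathbb E\zeta$. ∎

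## References

[1] S. Wang, Z. Wang, X. Yi, M. M. Zavlanos, K. H. Johansson and S. Hirche. Risk-averse learning with non-stationary distributions. arXiv:2404.02988, 2024.

[2] O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63, 2015.

[3] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

[4] S. Wang, Z. Wang and K. H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.

[5] S. Wang, Z. Wang, K. H. Johansson and S. Hirche. Risk-averse learning with delayed feedback. arXiv:2409.16866, 2024.

[6] Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.

[7] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

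[8] A. R. Cardoso and H. Xu. Risk-averse stochastic convex bandit. *AISTATS*, 2019.

[9] C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *NeurIPS*, 2016.

[10] X. Zhang. Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

[11] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[14] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[15] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[16] K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

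[17] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[18] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.

[19] A. R. Butz. Convergence with Hilbert's space filling curve. *Journal of Computer and System Sciences*, 3, 1969.

[20] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.
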